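\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,multirow}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Anytime Rates for Keeping the Gradient Small\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the gradient of a smooth convex function can vanish at the points that a stochastic first-order method actually queries. For a single designated output, the complexity is known to be the sum of an optimization term and a statistical term, up to logarithms. We show that for a mean-square guarantee at every query, it is their product. The optimal anytime rate of the root-mean-square gradient is $t^{-2/5}$ under a bounded initial distance, $t^{-1/3}$ under a bounded initial gap, and $\kappa^{1/4}t^{-1/2}$ under strong convexity. Our algorithm, Delayed Anchoring With Nesterov steps (DAWN), matches our lower bounds up to constants for every moment between one and two. With exact gradients, we prove the conjecture of Diakonikolas and Wang in its anytime form: no deterministic method improves on the $1/t$ rate of gradient descent for the squared gradient. Randomized methods do improve on it, and their optimal rate is $t^{-3/2}$.
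\end{abstract}

\section{Introduction}

Consider the problem
\begin{align}\label{prob}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ is convex and $L$-smooth. In round $t$, an algorithm queries a point $x_t$ and receives an unbiased estimate of $\nabla f(x_t)$ with variance at most $\sigma^2$.

The cost of producing one point with $\nm{\nabla f(x)}\le\epsilon$ is well understood. With exact gradients it is of order $N(\epsilon)=\sqrt{LD/\epsilon}$ when the initial distance to a minimizer is at most $D$, and of order $N(\epsilon)=\sqrt{L\Delta}/\epsilon$ when the initial function gap is at most $\Delta$ \citep{nesterov2012,carmon2021,kim2021}. With noise, recursive regularization gives the near-optimal complexity
\begin{align}\label{eq:sum}
\tilde\cO\big(N(\epsilon)+\sigma^2\epsilon^{-2}\big)
\end{align}
\citep{allen2018,foster2019}.

The bound (\ref{eq:sum}) concerns one designated output and places no limit on the gradients met along the way. In many uses of stochastic approximation, however, each query is a decision that takes effect. It may be a posted price whose gradient is the excess supply, or an action in a game. We therefore study guarantees of the form
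\begin{align}\label{eq:anytime}
\big(\E\nm{\nabla f(x_t)}^p\big)^{1/p}\le r_t\qquad\text{for every round } t,
\end{align}
together with the cumulative cost $\sum_{t\le T}\E\nm{\nabla f(x_t)}^p$. For $p=2$, this cost goes back to \citet{lai1979}, who studied its asymptotics in one dimension. It is also the local regret of \citet{hazan2017} for a fixed loss. Restarting with a doubled horizon does not turn (\ref{eq:sum}) into (\ref{eq:anytime}), because the queries of the next run are charged as well.

The known guarantees for the iterates themselves are much slower than the rate $t^{-1/2}$ given by (\ref{eq:sum}). The standard analysis of stochastic gradient descent gives $t^{-1/4}$ at a random iterate \citep{ghadimi2013}. \citet{kimalacaoglu2026} recently improved the anytime last-iterate rate for stochastic monotone variational inequalities from $t^{-1/5}$ to $t^{-1/4}$. \citet{leekim2026} gave an anytime method for a stronger oracle, which evaluates one sample at two points. We are not aware of work that determines the best rate in (\ref{eq:anytime}) for problem (\ref{prob}).

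The question also arises without noise. Gradient descent satisfies $\nm{\nabla f(x_t)}^2=\cO(L\Delta/t)$ for all $t$. The method OGM-G reaches $\cO(L\Delta/T^2)$, but only at a horizon $T$ fixed in advance \citep{kim2021}. \citet{diakonikolas2022} conjectured that a method whose coefficients do not depend on the horizon cannot improve on gradient descent.

We answer both questions. Our algorithm, Delayed Anchoring With Nesterov steps (DAWN), does not know $\epsilon$. For every small $\epsilon$, it satisfies (\ref{eq:anytime}) with $r_t\le\epsilon$ from round
\begin{align}\label{eq:product}
\cO\big(N(\epsilon)^{p/2}\cdot\sigma^2\epsilon^{-2}\big)
\end{align}
onward. We prove that this is optimal up to constants for every $p\in[1,2]$. For $p=2$, the sum in (\ref{eq:sum}) thus becomes a product. Table~\ref{tab:noisy} lists the resulting rates. For exact gradients, we prove that the conjectured barrier holds at infinitely many rounds for every deterministic method. We then break it with a randomized method and show that its rate is optimal (Table~\ref{tab:exact}).

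\begin{table}[t]
\centering
\caption{Dependence on $t$ of the rate in (\ref{eq:anytime}) when $\sigma>0$. DB, GB and SC denote bounded initial distance, bounded initial gap, and strong convexity with condition number $\kappa$. A designated output attains $\tilde\cO(t^{-1/2})$ in all three settings \citep{foster2019}. The dependence on the other parameters is given in (\ref{eq:rates}).}\label{tab:noisy}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\hline
Setting & Algorithm & $p=1$ & $p=2$ & Reference\\
\hline
\multirow{2}{*}{DB} & DAWN & $\cO(t^{-4/9})$ & $\cO(t^{-2/5})$ & Theorem \ref{thm:dawn}\\
 & Lower bound & $\Omega(t^{-4/9})$ & $\Omega(t^{-2/5})$ & Theorem \ref{thm:lower}\\
\hline
\multirow{3}{*}{GB} & DAWN & $\cO(t^{-2/5})$ & $\cO(t^{-1/3})$ & Theorem \ref{thm:dawn}\\
 & Lower bound & $\Omega(t^{-2/5})$ & $\Omega(t^{-1/3})$ & Theorem \ref{thm:lower}\\
 & Lower bound, deterministic & $\Omega(t^{-1/4})$ & $\Omega(t^{-1/4})$ & Theorem \ref{thm:lower-det}\\
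\hline
\multirow{2}{*}{SC} & DAWN & $\cO(\kappa^{1/8}t^{-1/2})$ & $\cO(\kappa^{1/4}t^{-1/2})$ & Theorem \ref{thm:dawn}\\
 & Lower bound & $\Omega(\kappa^{1/8}t^{-1/2})$ & $\Omega(\kappa^{1/4}t^{-1/2})$ & Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Rates for $\E\nm{\nabla f(x_t)}^2$ with exact gradients in the GB setting.}\label{tab:exact}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\hline
Guarantee & Algorithm & Rate & Reference\\
\hline
One prescribed round & OGM-G & $\cO(L\Delta t^{-2})$ & \citet{kim2021}\\
\hline
\multirow{2}{*}{Anytime, deterministic} & Gradient descent & $\cO(L\Delta t^{-1})$ & \citet{kim2021}\\
 & Lower bound & $\Omega(L\Delta t^{-1})$ & Theorem \ref{thm:lower-det}\\
\hline
\multirow{2}{*}{Anytime, randomized} & Delayed-Momentum & $\cO(L\Delta t^{-3/2})$ & Theorem \ref{thm:momentum}\\
 & Lower bound & $\Omega(L\Delta t^{-3/2})$ & Theorem \ref{thm:lower-exact}\\
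\hline
\end{tabular}
\end{table}

\section{Notation and Preliminaries}

We write $\nm{\cdot}$ for the Euclidean norm. In upper bounds, $\cO(\cdot)$ hides only absolute constants. An initial point $x_0$ is given.

\begin{asm}[smoothness and convexity]\label{asm:f}
The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$. We write $f^*=f(x^*)$.
\end{asm}

\begin{asm}[stochastic first-order oracle]\label{asm:oracle}
Each query $x$ returns $G(x;\xi)$ for a fresh independent $\xi$, where $\E G(x;\xi)=\nabla f(x)$ and $\E\nm{G(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{asm}

\begin{asm}[initial condition]\label{asm:init}
One of the following holds.
\begin{itemize}
\item[] {\rm(DB)} $\nm{x_0-x^*}\le D$.
\item[] {\rm(GB)} $f(x_0)-f^*\le\Delta$.
\item[] {\rm(SC)} $\nm{x_0-x^*}\le D$ and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
\end{itemize}
\end{asm}

An algorithm knows the dimension and the constants of its setting. It chooses $x_t$, for $t=1,2,\dots$, as a measurable function of the earlier answers and a random seed. It is \emph{deterministic} if it does not use the seed.

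\begin{dfn}[anytime rate]
A sequence $(r_t)_{t\ge1}$ of finite numbers is an anytime $L^p$ rate of an algorithm if (\ref{eq:anytime}) holds in every dimension, for every function and oracle allowed by the setting.
\end{dfn}

Throughout, $p\in[1,2]$. Let $N(\epsilon)$ equal $\sqrt{LD/\epsilon}$, $\sqrt{L\Delta}/\epsilon$ and $\sqrt\kappa$ in the settings DB, GB and SC respectively. We define $\epsilon_t$ by $N(\epsilon_t)^{p/2}\sigma^2\epsilon_t^{-2}=t$, that is,
\begin{align}\label{eq:rates}
\epsilon_t=\Big(\frac{(LD)^p\sigma^8}{t^4}\Big)^{\frac1{8+p}}\ \text{(DB)},\qquad
\epsilon_t=\Big(\frac{(L\Delta)^{p/2}\sigma^4}{t^2}\Big)^{\frac1{4+p}}\ \text{(GB)},\qquad
\epsilon_t=\frac{\kappa^{p/8}\sigma}{\sqrt t}\ \text{(SC)}.
\end{align}

\section{The Delayed Anchoring Method}\label{sec:method}

DAWN (Algorithm~\ref{alg:dawn}) works in epochs. In each epoch it rests at its best point for a random number of rounds, computes a better point, and rests there until the epoch ends. The answers received while resting are discarded. The random delay spreads the cost of the computation evenly over the epoch.

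Let $J=\lceil\log_4\kappa\rceil$ in the SC setting and $J=\infty$ otherwise. Epoch $j\ge0$ uses
\begin{align}\label{eq:params}
\begin{split}
&\nu_j=4^{-j}L,\qquad N_j=2^{\min\{j,J\}},\qquad
\delta_j=\begin{cases}\nu_jD^2/2&\text{(DB, SC)},\\ \Delta&\text{(GB)},\end{cases}\\
&e_j=\sqrt{L\delta_j}/N_j,\qquad M_j=\big\lceil48N_j^{p/2}(N_j+\sigma^2e_j^{-2})\big\rceil .
\end{split}
\end{align}
Here $\delta_j$ is the target function gap and $e_j$ is the target gradient norm.

\begin{algorithm}[t]
\caption{DAWN$(f,x_0)$}\label{alg:dawn}
\begin{algorithmic}[1]
\STATE $w_0=\hat x_0=x_0$
\FOR{$j=0,1,\dots$}
\STATE $f_j(x)=f(x)+\frac{\nu_j}2\nm{x-x_0}^2$
\STATE draw $U_j$ uniformly from $\{0,\dots,M_j-1\}$ and query $\hat x_j$ for $U_j$ rounds
\STATE $(w_{j+1},\hat x_{j+1})=\text{Anchored-AGD}(f_j,w_j,N_j,\delta_j)$
\STATE query $\hat x_{j+1}$ until the epoch has lasted $2M_j$ rounds
\ENDFOR
\end{algorithmic}
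\end{algorithm}

\begin{algorithm}[t]
\caption{Anchored-AGD$(g_0,y_0,N,\delta)$, where $N=2^S$}\label{alg:anchor}
\begin{algorithmic}[1]
\FOR{$s=0,1,\dots,S$}
\STATE $\lambda_s=4^sL/N^2$
\STATE $y_{s+1}=\text{AGD}(g_s,\,y_s,\,2^{-s}N,\,2^{-5s/2}\delta)$
\STATE $g_{s+1}(x)=g_s(x)+\frac{3\lambda_s}2\nm{x-y_{s+1}}^2$
\ENDFOR
\STATE \textbf{return} $(y_1,y_{S+1})$
\end{algorithmic}
\end{algorithm}

The computation is done by Anchored-AGD (Algorithm~\ref{alg:anchor}). It minimizes a sequence of functions $g_s$, adding a stronger quadratic anchor at each output. Every $g_s$ is $f$ plus a known quadratic, so one query gives a stochastic gradient of $g_s$.

Since all queries are charged, we must control $\nabla f$ at every point of every stage. The next two lemmas do this.

\begin{lem}[one anchor]\label{lem:one}
Let $g(x)=f(x)+\frac\nu2\nm{x-c}^2+\mathrm{const}$ with $\nu\ge0$, and let $y^*$ minimize $g$. Then $\nm{\nabla f(x)-\nabla f(y^*)}\le\nm{\nabla g(x)}$ for all $x$.
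\end{lem}

\begin{lem}[a chain of anchors]\label{lem:chain}
Suppose $g_0$ has the form in Lemma~\ref{lem:one} and is $\lambda_0$-strongly convex. In Algorithm~\ref{alg:anchor}, let $y_s^*$ minimize $g_s$ and let $H_s=g_s(y_{s+1})-g_s(y_s^*)$. Then $g_s$ is $\lambda_s$-strongly convex, $g_{s+1}(y_{s+1})-\min g_{s+1}\le H_s$, and for all $x$,
\begin{align*}
\nm{\nabla f(x)}\le\nm{\nabla g_s(x)}+\nm{\nabla f(y_0^*)}+\frac3{\sqrt2}\sum_{i<s}\sqrt{\lambda_iH_i}.
\end{align*}
\end{lem}

\paragraph{Connection to Related Work}
The components of DAWN come from earlier work.
\begin{itemize}
\item The chain of anchors is the recursive regularization of \citet{allen2018}, which \citet{foster2019} combined with an accelerated solver. Lemmas~\ref{lem:one} and~\ref{lem:chain} are variants of the anchoring lemmas of \citet{chen2024}, who track the successive exact solutions through monotonicity. \citet{lan2023} removed logarithmic factors from the exact-gradient complexity by giving the stages geometric budgets. These works bound the gradient at the output. We choose the accuracies and batch sizes so that the cost of all queries is also a geometric sum.
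\item Exploring at random times to obtain a last-iterate guarantee was used by \citet{fiegel2025} for matrix games with bandit feedback. Their exponents also depend on the moment $p$.
\item That accelerated methods control a sum of squared gradients is known \citep{shi2022,diakonikolas2022}. Lemma~\ref{lem:agd} is a mini-batch form of this fact.
\end{itemize}

\section{Complexity Analysis for DAWN}\label{sec:analysis}

The inner solver (Algorithm~\ref{alg:agd}) is the method of \citet{nesterov2004} with mini-batches and a slightly conservative momentum parameter.

\begin{algorithm}[t]
\caption{AGD$(g,y,N,\delta)$}\label{alg:agd}
\begin{algorithmic}[1]
\STATE $v=y$,\quad $\lambda=L/N^2$,\quad $\gamma=1/(2N)$,\quad $B=1+\lfloor2N\sigma^2/(L\delta)\rfloor$
\FOR{$k=1,\dots,7N$}
\STATE $z_k=(y+\gamma v)/(1+\gamma)$
\STATE query $z_k$ for $B$ rounds and form the averaged estimate $G_k$ of $\nabla g(z_k)$
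\STATE $y\leftarrow z_k-G_k/(2L)$,\quad $v\leftarrow(1-\gamma)v+\gamma z_k-(\gamma/\lambda)G_k$
\ENDFOR
\STATE \textbf{return} $y$
\end{algorithmic}
\end{algorithm}

\begin{lem}[AGD]\label{lem:agd}
Let $g$ be $2L$-smooth and $(L/N^2)$-strongly convex, and suppose $\E[g(y)-\min g]\le8\delta$. Both $g$ and $y$ may depend on earlier answers. Then the output $y^+$ and the query points of Algorithm~\ref{alg:agd} satisfy
\begin{align*}
\E[g(y^+)-\min g]\le\delta\qquad\text{and}\qquad\frac1{7N}\sum_{k=1}^{7N}\E\nm{\nabla g(z_k)}^2\le\frac{20L\delta}N .
\end{align*}
\end{lem}

\begin{lem}[Anchored-AGD]\label{lem:anchored}
Let $e=\sqrt{L\delta}/N$ and $M=\lceil48N^{p/2}(N+\sigma^2e^{-2})\rceil$. Suppose $g_0=f+\frac\nu2\nm{\cdot-x_0}^2$ is $(L/N^2)$-strongly convex, with $0\le\nu\le L/N^2$, and
\begin{align*}
\min g_0-f^*\le\delta,\qquad \E[g_0(y_0)-\min g_0]\le8\delta .
\end{align*}
Then Algorithm~\ref{alg:anchor} makes a nonrandom number of queries, which is at most $M$. The sum of $\E\nm{\nabla f}^p$ over these queries is $\cO(Me^p)$. The outputs satisfy
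\begin{align*}
\E[g_0(y_1)-\min g_0]\le\delta\qquad\text{and}\qquad\E\nm{\nabla f(y_{S+1})}^2\le(17e)^2 .
\end{align*}
\end{lem}

The first stage dominates the cost. It makes about $N+\sigma^2e^{-2}$ queries, at which the gradient has size about $e\sqrt N$. Spreading this cost until it equals $e^p$ per round takes about $M$ rounds, which explains (\ref{eq:product}).

\begin{thm}[DAWN]\label{thm:dawn}
Under Assumptions~\ref{asm:f}--\ref{asm:init}, Algorithm~\ref{alg:dawn} with the parameters (\ref{eq:params}) satisfies, for every $t\ge1$,
\begin{align*}
\big(\E\nm{\nabla f(x_t)}^p\big)^{1/p}=
\begin{cases}
\cO\big(\epsilon_t+LD/t\big)&\text{\rm(DB, SC)},\\
\cO\big(\epsilon_t+\sqrt{L\Delta/t}\big)&\text{\rm(GB)}.
\end{cases}
\end{align*}
\end{thm}

The second terms are the rates of gradient descent with exact gradients. They are of lower order whenever $\sigma>0$. Summing over $t$ gives the cumulative cost.

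\begin{cor}[cumulative cost]\label{cor:cumulative}
For $p=2$ and every $T\ge2$, {\rm DAWN} satisfies
\begin{align*}
\sum_{t=1}^T\E\nm{\nabla f(x_t)}^2=
\begin{cases}
\cO\big((L^2D^2\sigma^8T)^{1/5}+L^2D^2\big)&\text{\rm(DB)},\\
\cO\big((L\Delta\sigma^4T)^{1/3}+L\Delta\log T\big)&\text{\rm(GB)},\\
\cO\big(\sqrt\kappa\,\sigma^2\log T+L^2D^2\big)&\text{\rm(SC)}.
\end{cases}
\end{align*}
\end{cor}

\section{Extension to Exact Gradients}\label{sec:exact}

We now take $\sigma=0$ in the GB setting, which is the setting of the conjecture of \citet{diakonikolas2022}. The usual energy argument gives only $\sum_k\nm{\nabla f(z_k)}^2=\cO(L\Delta)$ along a run. Spread over $t$ rounds, this is no better than gradient descent. To do better, we need a run that can lower the function value by order $\Delta$ while its squared gradients sum to much less than $L\Delta$.

Nesterov's iteration with a constant momentum $1-\gamma$ has this property. From a point $z_0$, it sets
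\begin{align}\label{eq:momentum}
y_k=z_k-\frac1L\nabla f(z_k),\qquad z_{k+1}=y_k+(1-\gamma)(y_k-y_{k-1}),\qquad k\ge0,
\end{align}
with the convention $y_{-1}=y_0$.

\begin{lem}[constant momentum]\label{lem:momentum}
Let Assumption~\ref{asm:f} hold, let $f(z_0)-f^*\le\Delta$, and let $\gamma\in(0,1]$. Then (\ref{eq:momentum}) satisfies $f(z_k)\le f(z_0)$ for all $k$, and for every $K\ge1$,
\begin{align*}
\sum_{k>K}\nm{\nabla f(z_k)}^2\le6\gamma L\Delta+\frac{36L\Delta}{\gamma K},\qquad
\sum_{k\ge0}\nm{\nabla f(z_k)}^2\le6\gamma L\Delta+\frac{13\nm{\nabla f(z_0)}^2}{\gamma^2}.
\end{align*}
\end{lem}

The two terms in the first bound have a simple meaning. The first is the cost of sliding down a long slope. The second is the cost of overshooting when the slope ends. They balance at $\gamma=K^{-1/2}$, between the choice $\gamma=1$ of gradient descent and the choice $\gamma\approx1/K$ of full acceleration. The proof uses a potential function that involves the future iterates, in the spirit of the noncausal multipliers of \citet{zames1968}.

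\begin{algorithm}[t]
\caption{Delayed-Momentum$(f,x_0)$}\label{alg:momentum}
\begin{algorithmic}[1]
\STATE $\hat x_0=x_0$
\FOR{$j=0,1,\dots$}
\STATE $K=4^j$,\quad $\gamma=2^{-j}$
\STATE draw $U_j$ uniformly from $\{0,\dots,K-1\}$ and query $\hat x_j$ for $U_j$ rounds
\STATE query the points $z_0,\dots,z_{2K}$ of (\ref{eq:momentum}), starting from $z_0=\hat x_j$
\STATE draw $I$ uniformly from $\{K+1,\dots,2K\}$ and set $\hat x_{j+1}=z_I$
\STATE query $\hat x_{j+1}$ until the epoch has lasted $3K$ rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Delayed-Momentum]\label{thm:momentum}
In the GB setting with $\sigma=0$, Algorithm~\ref{alg:momentum} satisfies $\E\nm{\nabla f(x_t)}^2=\cO(L\Delta t^{-3/2})$ for every $t\ge1$.
\end{thm}

\begin{rmk}
The queries of Algorithm~\ref{alg:momentum} have the form $x_t=x_0-\sum_{i<t}\beta_{i,t}\nabla f(x_i)$. The coefficients depend only on $L$ and the random seed. They do not depend on $f$, on $\Delta$, or on a horizon.
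\end{rmk}

\section{The Lower Complexity Bounds}\label{sec:lower}

We start with noisy gradients. The hard function has a chain of hidden directions that must be found one at a time. The oracle reveals the next direction with probability at most of order $\nm{\nabla f(x)}^2/\sigma^2$. A query with a small gradient is therefore cheap but rarely informative. For $p=2$, each direction costs about $\sigma^2$ wherever the algorithm queries.

\begin{lem}[the price of a chain]\label{lem:lower}
Let $\sigma,R>0$, $\kappa=L/\mu\ge4$, $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\Gamma=\mu R\kappa^{1/4}$. Let $n,T\ge1$ be integers. In a sufficiently large dimension, every algorithm has an $L$-smooth, $\mu$-strongly convex instance with $\nm{x_0-x^*}\le2R$ and $f(x_0)-f^*\le4\mu R^2$, and an oracle satisfying Assumption~\ref{asm:oracle}, such that
\begin{align*}
\sum_{t=1}^T\E\nm{\nabla f(x_t)}^p\ge\frac1{64}\min\big\{n\sigma^2\Gamma^{p-2},\ T(\mu Rq^n)^p\big\}.
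\end{align*}
\end{lem}

The function is the chain of \citet{nesterov2004}, with a weak first link as in \citet{carmon2021} and with the flat zones and random rotation of \citet{woodworth2016}. Hiding the next link behind a coin flip is due to \citet{arjevani2023}. We let the bias of the coin depend on the force in that link, and we cap the force at $\Gamma$. This turns a bound on the number of queries into a bound on their cost.

\begin{thm}[noisy gradients]\label{thm:lower}
Let $\sigma>0$, and consider DB, GB, or SC with $\kappa\ge4$. There is $c_p>0$, depending only on $p$, such that for all sufficiently large $T$, every algorithm has an instance with
\begin{align*}
\sum_{t=1}^T\E\nm{\nabla f(x_t)}^p\ge c_p\sum_{t=1}^T\epsilon_t^p .
\end{align*}
Consequently, every anytime $L^p$ rate satisfies $\limsup_{t\to\infty}r_t/\epsilon_t\ge c_p^{1/p}$.
\end{thm}

Hence the leading terms in Theorem~\ref{thm:dawn} and Corollary~\ref{cor:cumulative} are optimal in all parameters. The limit superior cannot be replaced by a bound at every round, since an algorithm can attain (\ref{eq:sum}) along a sparse sequence of rounds.

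The other two lower bounds hold in one dimension. The function is a long slope that ends in a quadratic wall at an unknown place. A slow algorithm stays on the slope, and a fast one runs far into the wall.

\begin{thm}[exact gradients]\label{thm:lower-exact}
In the GB setting with $\sigma=0$, every anytime $L^2$ rate satisfies $r_t>\frac1{16}\sqrt{L\Delta}\,t^{-3/4}$ for infinitely many $t$.
\end{thm}

\begin{thm}[deterministic algorithms]\label{thm:lower-det}
In the GB setting, every anytime $L^1$ rate of a deterministic algorithm satisfies $r_t>\rho_t$ for infinitely many $t$, where
\begin{align*}
\rho_t=\frac1{16}\Big(\frac{L\Delta}t\Big)^{1/2}\quad\text{if }\sigma=0,\qquad
\rho_t=\frac1{16}\Big(\frac{\sigma^2L\Delta}t\Big)^{1/4}\quad\text{if }\sigma>0 .
\end{align*}
\end{thm}

In the GB setting, randomization is therefore necessary for both Theorem~\ref{thm:dawn} and Theorem~\ref{thm:momentum}.

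\begin{rmk}
Consider a method $x_t=x_0-\sum_{i<t}\beta_{i,t}\nabla f(x_i)$ with fixed coefficients. Its worst-case gradient norm is finite at every $t$, by smoothness and induction. Theorem~\ref{thm:lower-det} thus gives the bound conjectured by \citet{diakonikolas2022} at infinitely many $t$. The bound cannot hold at all $t$, as runs of OGM-G with doubling lengths show. Overshooting was used earlier to limit the anytime performance of step-size schedules for gradient descent \citep{kornowski2024,tsai2026}. Our theorem also covers momentum, adaptive coefficients and noise.
\end{rmk}

\section{Conclusion}

We have determined how fast the gradient can vanish at the query points of a stochastic method for smooth convex minimization, for every moment $p\in[1,2]$. For exact gradients and a bounded initial gap, we have determined the mean-square rate for both deterministic and randomized methods.

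Several cases remain open. Theorem~\ref{thm:lower} uses high dimension and an oracle with rare large answers, so fixed dimension or Gaussian noise may allow faster rates. We give no deterministic method that matches Theorem~\ref{thm:lower-det} when $\sigma>0$. Finally, DAWN needs the constants of its setting, and we do not know the price of adapting to them.

\appendix

\section{The Proofs in Section~\ref{sec:method}}

\subsection{The Proof of Lemma~\ref{lem:one}}
\begin{proof}
Since $\nabla g(y^*)=0$, we have $\nabla g(x)=[\nabla f(x)-\nabla f(y^*)]+\nu(x-y^*)$. The two summands have a nonnegative inner product because $f$ is convex. The norm of the sum is therefore at least the norm of the first summand.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Strong convexity follows from $\lambda_{s+1}=\lambda_s+3\lambda_s$. We have $g_{s+1}\ge g_s$ with equality at $y_{s+1}$, so $g_{s+1}(y_{s+1})-\min g_{s+1}\le H_s$. Strong convexity of $g_{s+1}$ then gives $\nm{y_{s+1}-y_{s+1}^*}^2\le H_s/(2\lambda_s)$.

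Each $g_s$ has the form in Lemma~\ref{lem:one}. That lemma and $\nabla g_{s+1}(y_{s+1}^*)=0$ give
\begin{align*}
\nm{\nabla f(y_{s+1}^*)-\nabla f(y_s^*)}\le\nm{\nabla g_s(y_{s+1}^*)}=3\lambda_s\nm{y_{s+1}^*-y_{s+1}}\le\frac3{\sqrt2}\sqrt{\lambda_sH_s}.
\end{align*}
Sum this over the stages before $s$. The claim follows from $\nm{\nabla f(x)}\le\nm{\nabla g_s(x)}+\nm{\nabla f(y_s^*)}$, which is again Lemma~\ref{lem:one}.
\end{proof}

\section{The Proofs in Section~\ref{sec:analysis}}

\subsection{The Proof of Lemma~\ref{lem:agd}}
\begin{proof}
Let $y^*$ minimize $g$ and set $\Phi=g(y)-g(y^*)+\frac\lambda2\nm{v-y^*}^2$. Consider one step from $(y,v)$ to $(y',v')$ with query point $z$, and condition on the past. The estimate of $\nabla g(z)$ has variance at most $\sigma^2/B$. Smoothness gives
\begin{align*}
\E g(y')\le g(z)-\frac{\nm{\nabla g(z)}^2}{4L}+\frac{\sigma^2}{4LB}.
\end{align*}
We have $\gamma(v-z)=z-y$ and $\gamma^2/(2\lambda)=1/(8L)$. Convexity of the squared norm therefore gives
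\begin{align*}
\frac\lambda2\E\nm{v'-y^*}^2\le{}&\frac{(1-\gamma)\lambda}2\nm{v-y^*}^2+\frac{\gamma\lambda}2\nm{z-y^*}^2\\
&-\ip{\nabla g(z)}{\gamma(z-y^*)+(1-\gamma)(z-y)}+\frac{\nm{\nabla g(z)}^2+\sigma^2/B}{8L}.
\end{align*}
Add the two inequalities, and use
\begin{align*}
\ip{\nabla g(z)}{z-y^*}\ge g(z)-g(y^*)+\frac\lambda2\nm{z-y^*}^2,\qquad\ip{\nabla g(z)}{z-y}\ge g(z)-g(y).
\end{align*}
Writing $\Phi_k$ for the potential after step $k$, we obtain
\begin{align}\label{eq:agd-step}
\E\Phi_k\le(1-\gamma)\E\Phi_{k-1}-\frac{\E\nm{\nabla g(z_k)}^2}{8L}+\frac{3\sigma^2}{8LB}.
\end{align}

Strong convexity gives $\E\Phi_0\le16\delta$, and the choice of $B$ gives $\sigma^2/B\le L\delta/(2N)$. Since $(1-\gamma)^{7N}\le\exp(-3.5)\le1/32$, unrolling (\ref{eq:agd-step}) yields $\E\Phi_{7N}\le\delta/2+3\delta/8\le\delta$. Summing (\ref{eq:agd-step}) instead yields
\begin{align*}
\sum_{k=1}^{7N}\E\nm{\nabla g(z_k)}^2\le128L\delta+\frac{21N\sigma^2}B\le140L\delta,
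\end{align*}
which is the second claim.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:anchored}}
\begin{proof}
For $s\le S$, the quadratic part of $g_s$ has curvature $\nu+\lambda_s-\lambda_0\le\lambda_s\le L$. Hence $g_s$ is $2L$-smooth. It is $\lambda_s$-strongly convex with $\lambda_s=L/(2^{-s}N)^2$. Since $2^{5/2}\le8$, Lemmas~\ref{lem:chain} and~\ref{lem:agd} show by induction that every call of AGD meets its hypothesis, and that
\begin{align*}
\E H_s\le2^{-5s/2}\delta,\qquad\text{equivalently}\qquad\E[\lambda_sH_s]\le2^{-s/2}e^2 .
\end{align*}
The case $s=0$ is the claim about $y_1$.

Next, $\frac\nu2\nm{y_0^*-x_0}^2\le\min g_0-f^*\le\delta$. Thus $\nm{\nabla f(y_0^*)}^2=\nu^2\nm{y_0^*-x_0}^2\le2\nu\delta\le2e^2$. We have $\sqrt2+\frac3{\sqrt2}\sum_{i\ge0}2^{-i/4}\le15$. Lemma~\ref{lem:chain} and Minkowski's inequality therefore give, for every random point $x$ and every $s\le S$,
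\begin{align}\label{eq:transfer}
\big(\E\nm{\nabla f(x)}^2\big)^{1/2}\le\big(\E\nm{\nabla g_s(x)}^2\big)^{1/2}+15e .
\end{align}
Since $\lambda_S=L$, smoothness gives $\E\nm{\nabla g_S(y_{S+1})}^2\le4L\,\E H_S\le4e^2$. This proves the claim about $y_{S+1}$.

Let $A=N+\sigma^2e^{-2}$. Stage $s$ makes a nonrandom number $m_s$ of queries, with
\begin{align*}
m_s\le7\cdot2^{-s}N+14\cdot2^{s/2}\sigma^2e^{-2}\le14\cdot2^{s/2}A .
\end{align*}
Hence $\sum_sm_s\le48\sqrt NA\le M$.

By Lemma~\ref{lem:agd}, the average of $\E\nm{\nabla g_s}^2$ over the queries of stage $s$ is at most $20\cdot2^{-3s/2}Ne^2$. Apply (\ref{eq:transfer}) to a uniformly chosen query of the stage, and use Jensen's inequality with $1\le p\le2$. The average of $\E\nm{\nabla f}^p$ over the stage is then $\cO\big((2^{-3s/4}N^{p/2}+1)e^p\big)$. The total cost is
\begin{align*}
\cO\Big(AN^{p/2}e^p\sum_{s}2^{-s/4}+e^p\sum_sm_s\Big)=\cO(Me^p),
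\end{align*}
as claimed.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:dawn}}
\begin{proof}
We first check the hypotheses of Lemma~\ref{lem:anchored} in epoch $j$. For $j\le J$ we have $\nu_j=L/N_j^2$. For $j>J$ we have $\nu_j\le L/N_j^2\le\mu$. In both cases $f_j$ is $(L/N_j^2)$-strongly convex. Evaluating $f_j$ at $x^*$ (DB, SC) or at $x_0$ (GB) gives $\min f_j-f^*\le\delta_j$.

For $j=0$, the initial gap is at most $f(x_0)-f^*\le\delta_0$. For $j\ge1$, we have $f^*\le f_j\le f_{j-1}$, so by induction
\begin{align*}
\E[f_j(w_j)-\min f_j]\le\E[f_{j-1}(w_j)-\min f_{j-1}]+(\min f_{j-1}-f^*)\le2\delta_{j-1}\le8\delta_j .
\end{align*}
The lemma therefore applies in every epoch. In particular, the delay and the computation fit into $2M_j$ rounds.

Fix a round $t$, and let $j$ be its epoch. The joint law of $\hat x_j$, $\hat x_{j+1}$ and the queries of Anchored-AGD does not depend on $U_j$. Each of these queries falls in round $t$ for at most one value of $U_j$. Consequently,
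\begin{align}\label{eq:delay}
\E\nm{\nabla f(x_t)}^p\le\E\nm{\nabla f(\hat x_j)}^p+\E\nm{\nabla f(\hat x_{j+1})}^p+\frac{\cO(M_je_j^p)}{M_j}=\cO(e_j^p).
\end{align}
The last step uses $e_{j-1}\le4e_j$ for $j\ge1$, and $\nm{\nabla f(x_0)}^2\le2L\delta_0=2e_0^2$ for $j=0$.

It remains to bound $e_j$ in terms of $t$. We have $e_{i-1}\ge2e_i$, and $N_i^{1+p/2}\le2^iN_j$ for $i\le j$. Therefore
\begin{align*}
t\le2\sum_{i\le j}M_i=\cO\big(2^jN_j+N_j^{p/2}\sigma^2e_j^{-2}\big).
\end{align*}
Suppose the second term is the larger one. In every setting $N_j\le2N(e_j)$, so $t=\cO(N(e_j)^{p/2}\sigma^2e_j^{-2})$. This means $e_j=\cO(\epsilon_t)$.

Otherwise $t=\cO(2^jN_j)$. In DB and SC we then have $e_j=LD/(\sqrt2\cdot2^jN_j)=\cO(LD/t)$. In GB we have $e_j^2=L\Delta/(2^jN_j)=\cO(L\Delta/t)$.
\end{proof}

\section{The Proofs in Section~\ref{sec:exact}}

\subsection{The Proof of Lemma~\ref{lem:momentum}}
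\begin{proof}
Dividing $f$ by $L$, we may assume $L=1$. Write
\begin{align*}
\beta=1-\gamma,\qquad g_k=\nabla f(z_k),\qquad v_k=y_k-y_{k-1},\qquad\varphi_k=f(z_k)-\tfrac12\nm{g_k}^2 .
\end{align*}
Then $v_0=0$, and $v_k=\beta v_{k-1}-g_k$ for $k\ge1$. Smoothness gives $\varphi_k\ge f^*$. For a $1$-smooth convex function,
$f(z_i)\ge f(z_k)+\ip{g_k}{z_i-z_k}+\frac12\nm{g_i-g_k}^2$ \citep[Theorem 2.1.5]{nesterov2004}. Since $y_k=z_k-g_k$, this reads
\begin{align}\label{eq:interp}
\varphi_i\ge\varphi_k+\ip{g_k}{y_i-y_k}\qquad\text{for all }i,k\ge0 .
\end{align}

\paragraph{The energy.} Taking $i=k-1$ in (\ref{eq:interp}) gives, for $k\ge1$,
\begin{align}\label{eq:back}
\varphi_{k-1}-\varphi_k\ge-\ip{g_k}{v_k}=\tfrac12\big(\nm{v_k}^2+\nm{g_k}^2-\beta^2\nm{v_{k-1}}^2\big).
\end{align}
Summing (\ref{eq:back}) and using $1-\beta^2\ge\gamma$, we find
\begin{align*}
\varphi_k\le f(z_k)\le\varphi_0\le f(z_0)\quad\text{for }k\ge1,\qquad\text{and}\qquad\sum_k\nm{v_k}^2\le\frac{2\Delta}\gamma .
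\end{align*}
Also, $\varphi_k+\frac{\beta^2}2\nm{v_k}^2$ is nonincreasing and $v_k\to0$, so $\varphi_k$ converges.

\paragraph{Averages over the future.} Let $\alpha=\gamma/2$ and $\theta=1-\alpha$. For $k\ge0$, define
\begin{align*}
P_k&=\sum_{i\ge0}\theta^i(\varphi_{k+i}-\varphi_{k+i+1})=\alpha\sum_{i\ge0}\theta^i(\varphi_k-\varphi_{k+i+1}),\\
w_k&=\sum_{i\ge0}\theta^iv_{k+i+1}=\alpha\sum_{i\ge0}\theta^i(y_{k+i+1}-y_k),\qquad\qquad d_k=v_k-\alpha w_k .
\end{align*}
All three sequences tend to zero. The vector $\alpha w_k$ is a weighted average of later velocities, so Jensen's inequality gives
\begin{align}\label{eq:sums}
\sum_{k\ge0}\nm{\alpha w_k}^2\le\frac{2\Delta}\gamma\qquad\text{and}\qquad\sum_{k\ge0}\nm{d_k}^2\le\frac{8\Delta}\gamma .
\end{align}
Averaging (\ref{eq:interp}) over the indices after $k$ gives $P_k\le-\ip{g_k}{w_k}$. Together with (\ref{eq:back}), this yields, for $k\ge1$,
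\begin{align}\label{eq:P}
P_{k-1}-P_k=(\varphi_{k-1}-\varphi_k)-\alpha P_k\ge-\ip{g_k}{d_k}.
\end{align}
From $w_{k-1}=v_k+\theta w_k$ we get $d_k=w_{k-1}-w_k$. Hence $v_k=d_k+\alpha w_k$ and $v_{k-1}=d_{k-1}+\alpha d_k+\alpha w_k$. It follows that
\begin{align}\label{eq:g}
-g_k=v_k-\beta v_{k-1}=\beta(d_k-d_{k-1})+(\gamma-\alpha\beta)d_k+\alpha\gamma w_k .
\end{align}

\paragraph{The potential.} Define
\begin{align*}
V_k=P_k+\frac\beta2\nm{d_k}^2-\frac{\alpha\gamma}2\nm{w_k}^2 .
\end{align*}
Substitute (\ref{eq:g}) into (\ref{eq:P}), and use the identities
\begin{align*}
2\ip{d_k-d_{k-1}}{d_k}&=\nm{d_k}^2-\nm{d_{k-1}}^2+\nm{d_k-d_{k-1}}^2,\\
2\ip{w_k}{d_k}&=\nm{w_{k-1}}^2-\nm{w_k}^2-\nm{d_k}^2 .
\end{align*}
Since $\gamma-\alpha\beta-\alpha\gamma/2\ge\gamma/2$, we obtain
\begin{align}\label{eq:V}
V_{k-1}-V_k\ge\frac\beta2\nm{d_k-d_{k-1}}^2+\frac\gamma2\nm{d_k}^2 .
\end{align}
Thus $V_k$ is nonincreasing, and its limit is zero. By (\ref{eq:g}) and (\ref{eq:V}),
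\begin{align*}
\nm{g_k}^2\le3\beta^2\nm{d_k-d_{k-1}}^2+3\gamma^2\nm{d_k}^2+3\gamma^2\nm{\alpha w_k}^2\le6(V_{k-1}-V_k)+3\gamma^2\nm{\alpha w_k}^2 .
\end{align*}
Summing and using (\ref{eq:sums}) gives
\begin{align}\label{eq:tail}
\sum_{k>K}\nm{g_k}^2\le6V_K+6\gamma\Delta\qquad\text{for all }K\ge0 .
\end{align}

\paragraph{Two bounds on the potential.} For $K\ge1$, we have $\sum_{k<K}P_k=\sum_{i\ge0}\theta^i(\varphi_i-\varphi_{i+K})\le2\Delta/\gamma$. By monotonicity of $V_k$ and (\ref{eq:sums}),
\begin{align*}
KV_K\le\sum_{k<K}V_k\le\frac{2\Delta}\gamma+\frac{4\Delta}\gamma=\frac{6\Delta}\gamma .
\end{align*}
For $K=0$, we use $d_0=-\alpha w_0$ and $P_0\le\nm{g_0}\nm{w_0}$ to get
\begin{align*}
V_0\le\nm{g_0}\nm{w_0}-\frac{\gamma^2}8\nm{w_0}^2\le\frac{2\nm{g_0}^2}{\gamma^2}.
\end{align*}
Insert these two bounds into (\ref{eq:tail}), and add $\nm{g_0}^2$ in the second case.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:momentum}}
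\begin{proof}
Lemma~\ref{lem:momentum} gives $f(\hat x_j)\le f(x_0)$ for all $j$, so it applies with the same $\Delta$ in every epoch. With $K=4^j$ and $\gamma=2^{-j}$, its first bound gives $\E\nm{\nabla f(\hat x_{j+1})}^2\le42L\Delta\,8^{-j}$. We also have $\nm{\nabla f(x_0)}^2\le2L\Delta$. Hence $\E\nm{\nabla f(\hat x_j)}^2=\cO(L\Delta8^{-j})$ for all $j\ge0$.

The second bound of the lemma now shows that the run in epoch $j$ has $\sum_k\E\nm{\nabla f(z_k)}^2=\cO(L\Delta2^{-j})$. The delay takes $4^j$ equally likely values. As in (\ref{eq:delay}), every round $t$ of epoch $j$ therefore has $\E\nm{\nabla f(x_t)}^2=\cO(L\Delta8^{-j})$. Finally, $t\le\sum_{i\le j}3\cdot4^i<4^{j+1}$.
\end{proof}

\section{The Proofs in Section~\ref{sec:lower}}

We take $x_0=0$ throughout this section.

\subsection{The Proof of Lemma~\ref{lem:lower}}
\begin{proof}
Let $C=\min\{n\sigma^2\Gamma^{p-2},\,T(\mu Rq^n)^p\}$.

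\paragraph{The function.} Choose $m>n$ with $q^{2(m-n)}\le3/4$, and set
\begin{align*}
\ell=\frac{L-\mu}4,\qquad b=R\sqrt{1-q^2},\qquad a=\frac{(1+q)b}q,\qquad\tau=\frac{Rq^n}{4\kappa\sqrt m}.
\end{align*}
The definition of $q$ gives $q\in[1/3,1)$, $\ell(1-q)^2=\mu q$ and $\Gamma=\mu b/(1-q)$. Let $\ell_1=\ell_{m+1}=\ell(1-q)$, and let $\ell_i=\ell$ for $2\le i\le m$. Define
\begin{align*}
\psi(s)=\operatorname{sign}(s)\min\{(|s|-2\ell\tau)_+,\ \Gamma\},\qquad\phi_i(s)=\int_0^s\psi(\ell_is')\,{\rm d}s' .
\end{align*}
Let $u_1,\dots,u_m\in\R^d$ be orthonormal, and put $u_0=u_{m+1}=0$. For $x\in\R^d$, write $y_i=\ip{u_i}x$ for $1\le i\le m$, with $y_0=a$ and $y_{m+1}=0$. The hard function is
\begin{align*}
f(x)=\frac\mu2\nm x^2+\sum_{i=1}^{m+1}\phi_i(y_{i-1}-y_i).
\end{align*}
Its gradient is $\mu x+\sum_ih_i(x)$, where
\begin{align*}
h_i(x)=F_i(x)(u_{i-1}-u_i),\qquad F_i(x)=\psi\big(\ell_i(y_{i-1}-y_i)\big).
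\end{align*}
Each $\phi_i$ is convex and $\ell$-smooth. So $f$ is $\mu$-strongly convex, and it is smooth with constant $\mu+4\ell=L$. Since $f\ge0$ and $(1+q)^3/q\le8$ on $[1/3,1]$,
\begin{align*}
f(0)-f^*\le\frac{\ell_1a^2}2=\frac{\mu R^2(1+q)^3}{2q}\le4\mu R^2 .
\end{align*}

At the point $\bar x=\sum_{i=1}^mbq^{i-1}u_i$, we have $\ell_i(y_{i-1}-y_i)=\Gamma q^{i-1}$ for $1\le i\le m+1$. Thus $F_i(\bar x)$ lies in $[\Gamma q^{i-1}-2\ell\tau,\ \Gamma q^{i-1}]$. The component of $\nabla f$ along $u_i$ is $\mu y_i-F_i+F_{i+1}$. At $\bar x$ it is at most $2\ell\tau$ in absolute value, because $\mu b=\Gamma(1-q)$. Strong convexity gives
\begin{align*}
\nm{x^*-\bar x}\le2\ell\tau\sqrt m/\mu\le Rq^n/8 .
\end{align*}
In particular $\nm{x^*}\le2R$.

Let $k(x)$ be the largest $i\in\{1,\dots,m\}$ with $|y_i|>\tau$, and let $k(x)=0$ if there is none. The coordinates of $\bar x$ after the $n$-th have norm $Rq^n(1-q^{2(m-n)})^{1/2}\ge Rq^n/2$. Hence
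\begin{align}\label{eq:large}
k(x)\le n\quad\Longrightarrow\quad\nm{\nabla f(x)}\ge\mu\nm{x-x^*}\ge\mu\Big(\frac{Rq^n}2-\tau\sqrt m-\frac{Rq^n}8\Big)\ge\frac{\mu Rq^n}4 .
\end{align}

\paragraph{The oracle.} Write $k=k(x)$. The flat zone of $\psi$ gives $F_i(x)=0$ for $i>k+1$. Let
\begin{align*}
\pi(x)=\frac{\nm{h_{k+1}(x)}^2}{\nm{h_{k+1}(x)}^2+\sigma^2}.
\end{align*}
The oracle draws a bit $\omega$ that equals one with probability $\pi(x)$, and returns
\begin{align}\label{eq:oracle}
\mu x+\sum_{i\le k}h_i(x)+\frac\omega{\pi(x)}h_{k+1}(x).
\end{align}
The last term is read as zero if $h_{k+1}(x)=0$. This answer is unbiased and has variance at most $\sigma^2$.

Suppose $k\le n$. Then $\ip{\nabla f(x)}{u_{k+1}}=\mu y_{k+1}-F_{k+1}$. By (\ref{eq:large}), $|F_{k+1}|\le\nm{\nabla f(x)}+\mu\tau\le2\nm{\nabla f(x)}$. We also have $|F_{k+1}|\le\Gamma$. Therefore
\begin{align}\label{eq:coin}
k(x)\le n\quad\Longrightarrow\quad\pi(x)\le\frac{2F_{k+1}^2}{\sigma^2}\le\frac{8\Gamma^{2-p}\nm{\nabla f(x)}^p}{\sigma^2}.
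\end{align}

\paragraph{Progress requires successful coin flips.} Draw $(u_1,\dots,u_m)$ uniformly among orthonormal frames. Let $\omega_t$ be the bit of round $t$, let $n_t=\sum_{s<t}\omega_s$, and let $\varrho=2R+C^{1/p}/\mu$. Let $\mathcal E$ be the event that $\nm{x_t}\le\varrho$ for all $t\le T$ and that $k(x_t)>n_t$ for some $t\le T$. We claim that $\Pr(\mathcal E)\le1/4$ when $d$ is large.

Fix the seed of the algorithm and an arbitrary pattern $\omega\in\{0,1\}^T$, and define $n_t$ from this pattern. Simulate the algorithm as follows. Answer its $s$-th query by (\ref{eq:oracle}) with the bit $\omega_s$, but compute $k$ from the indices $i\le n_s$ only. This answer involves only the vectors $u_i$ with $i\le n_{s+1}$. The simulated query $x_t^\omega$ is thus a function of the $u_i$ with $i\le n_t$.

Given these vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. The standard bound for spherical caps gives
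\begin{align*}
\Pr\big(\nm{x_t^\omega}\le\varrho\text{ and }|\ip{u_i}{x_t^\omega}|>\tau\big)\le2\exp\Big(-\frac{(d-m)\tau^2}{2\varrho^2}\Big)\qquad\text{for }n_t<i\le m .
\end{align*}
On $\mathcal E$, take the realized pattern and the first $t$ with $k(x_t)>n_t$. The real and simulated answers agree before round $t$, so $x_t=x_t^\omega$. Hence one of the displayed events occurs. There are at most $2^TTm$ of them, and a union bound proves the claim.

\paragraph{The cost.} Let $Z=\sum_{t\le T}\nm{\nabla f(x_t)}^p$ and $Y=\sum_{t\le T}\omega_t\mathbf 1\{k(x_t)\le n\}$. Suppose that $\E Z<C/64$ for every frame. Then (\ref{eq:coin}) gives $\E Y\le n/8$. By Markov's inequality, $\Pr(Z\ge C/16)\le1/4$ and $\Pr(Y>n)\le1/8$. So with positive probability, $Z<C/16$ and $Y\le n$ hold while $\mathcal E$ fails.

Consider such an outcome. Strong convexity and $Z\le C$ give $\nm{x_t}\le\varrho$ for all $t\le T$. Since $Z<T(\mu Rq^n/4)^p$, the implication (\ref{eq:large}) shows that $k(x_t)>n$ for some $t\le T$. At the first such $t$, we have $n_t\le Y\le n<k(x_t)$. Thus $\mathcal E$ holds, which is a contradiction.
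\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\epsilon=\epsilon_T$ and $N=N(\epsilon)$. For large $T$ we have $N\ge2$. Apply Lemma~\ref{lem:lower} with
\begin{align*}
\mu=L/N^2,\qquad R=\epsilon/(2\mu),\qquad n=\lceil N\rceil .
\end{align*}
The instance is admissible in each setting. In DB we have $2R=D$. In GB we have $4\mu R^2=\Delta$. In SC, $\mu$ is the prescribed modulus, and $2R\le D$ for large $T$.

Here $\Gamma=\epsilon\sqrt N/2$, so $n\sigma^2\Gamma^{p-2}\ge N^{p/2}\sigma^2\epsilon^{p-2}=T\epsilon^p$. Also, $q^n\ge(1-\frac2{N+1})^{N+1}\ge1/27$. The cost is therefore at least $T\epsilon_T^p/(64\cdot54^2)$.

Except in SC with $p=2$, the sequence $\epsilon_t^p$ is proportional to $t^{-a}$ with $a\le\max\{4/5,p/2\}<1$. Then $\sum_{t\le T}\epsilon_t^p\le T\epsilon_T^p/(1-a)$, and the first claim follows.

In SC with $p=2$, we have $\sum_{t\le T}\epsilon_t^2\le\sqrt\kappa\sigma^2(1+\log T)$. Apply the lemma instead with $R=D/2$ and $n=\lfloor\sqrt\kappa\log T/12\rfloor$. Since $q\ge\exp(-3/\sqrt\kappa)$, we have $Tq^{2n}\ge\sqrt T$. For large $T$, the minimum in the lemma equals $n\sigma^2$, and the first claim follows again.

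An anytime rate must therefore satisfy $\sum_{t\le T}r_t^p\ge c_p\sum_{t\le T}\epsilon_t^p$ for all large $T$. The right side diverges and each $r_t$ is finite. This gives the second claim.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-exact}}\label{app:wall}

This proof and the next use the same functions. Given $0<\epsilon\le\sqrt{L\Delta}$, let $R=\Delta/(2\epsilon)$. For $c\in[0,R]$, define on $\R$
\begin{align*}
f_c(x)=-\epsilon x+\frac L2(x-c)_+^2 .
\end{align*}
This function is convex and $L$-smooth, and $f_c(0)-\min f_c=\epsilon c+\epsilon^2/(2L)\le\Delta$. Let $\bar x_1,\bar x_2,\dots$ be the queries that the algorithm makes when every answer is $-\epsilon$. Put
\begin{align*}
m_t=\min\big\{R,\ \max\{0,\bar x_1,\dots,\bar x_t\}\big\},\qquad m_0=0 .
\end{align*}

\begin{proof}
Draw $c$ uniformly from $[0,R]$, independently of the seed, and let $a_t=m_t-m_{t-1}$. If $m_{t-1}<c<m_t$, then all answers before round $t$ equal $-\epsilon$. In that case $x_t=\bar x_t\ge m_t$, so $f_c'(x_t)\ge L(m_t-c)-\epsilon$. Hence
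\begin{align*}
r_t^2\ge\frac1R\,\E\int_0^{a_t}(Ls-\epsilon)_+^2\,{\rm d}s=\frac{L^2}{3R}\,\E\Big(a_t-\frac\epsilon L\Big)_+^3 .
\end{align*}
Jensen's inequality gives $\E a_t\le\epsilon/L+(3Rr_t^2/L^2)^{1/3}$.

If $c>m_T$, then $|f_c'(x_T)|=\epsilon$. Thus $r_T^2\ge\epsilon^2(1-\E m_T/R)$. Combining the two bounds,
\begin{align*}
1-\frac{r_T^2}{\epsilon^2}\le\frac{T\epsilon}{LR}+\sum_{t=1}^T\Big(\frac{3r_t^2}{L^2R^2}\Big)^{1/3}.
\end{align*}
Suppose that $r_t^2\le L\Delta t^{-3/2}/256$ for all large $t$. Choose $\epsilon^2=L\Delta T^{-3/2}$, so that $L^2R^2=L\Delta T^{3/2}/4$. As $T\to\infty$, the left side is at least $255/256$. The right side is at most
\begin{align*}
\frac2{\sqrt T}+\Big(\frac{12}{256}\Big)^{1/3}\frac1{\sqrt T}\sum_{t\le T}\frac1{\sqrt t}+o(1)\le0.73+o(1).
\end{align*}
This is a contradiction.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-det}}
\begin{proof}
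We use the functions of Appendix~\ref{app:wall}. The sequences $\bar x_t$ and $m_t$ are now nonrandom. For $\sigma>0$, let $h=L(x-c)_+$ and $\pi=h^2/(h^2+\sigma^2)$. The oracle returns $-\epsilon+h/\pi$ with probability $\pi$, and $-\epsilon$ otherwise. It satisfies Assumption~\ref{asm:oracle}. For $\sigma=0$, the oracle is exact.

Suppose that $r_t\le\rho_t$ for all $t\ge t_0$, where $t_0$ is a power of two. Let $T>t_0$ be a large power of two and set $\epsilon=2\rho_T$, so that $R=\Delta/(4\rho_T)$. We must have $m_T=R$. Otherwise the choice $c=R$ would give $|f_c'(x_T)|=\epsilon>r_T$. We show that the algorithm cannot travel this far.

\paragraph{A speed limit.} Let $t_0\le W<T$, and put $\rho=2\rho_W\ge\epsilon$ and $n=1+\lfloor\sigma^2/(32\rho^2)\rfloor$. We claim that
\begin{align*}
m_{s+n}-m_s\le4\rho/L\qquad\text{for all }s\ge W .
\end{align*}
If not, then $m_s<R$. Take $c=m_s$, and let $t\in(s,s+n]$ be the first round with $\bar x_t>c+4\rho/L$. The answers up to round $s$ all equal $-\epsilon$. At each of the at most $n-1$ points $\bar x_{s+1},\dots,\bar x_{t-1}$, we have $\pi\le16\rho^2/\sigma^2$. There are no such points when $\sigma=0$. So with probability at least $1/2$, all answers before round $t$ equal $-\epsilon$, and $x_t=\bar x_t$. This gives $\E|f_c'(x_t)|\ge3\rho/2>r_t$, which proves the claim.

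\paragraph{The total distance.} Covering the rounds $(W,2W]$ by blocks of length $n$ gives
\begin{align*}
m_{2W}-m_W\le\frac{8\rho_W}L\Big(\frac Wn+1\Big)\le\frac\Delta{32\rho_W}+\frac{8\rho_W}L .
\end{align*}
For $\sigma=0$, the last step uses $W\rho_W^2=L\Delta/16^2$. For $\sigma>0$, it uses $n\ge\sigma^2/(128\rho_W^2)$ and $W\rho_W^4=\sigma^2L\Delta/16^4$.

Sum over the powers of two $W\in[t_0,T)$. We have $\sum_W1/\rho_W\le\rho_T^{-1}/(2^{1/4}-1)\le6/\rho_T$, and $\sum_W\rho_W$ is bounded independently of $T$. For $t\le t_0$, placing the wall at $c=m_{t-1}$ shows that $m_t-m_{t-1}\le(r_t+\epsilon)/L$. Therefore, for a constant $C_0$ that does not depend on $T$,
\begin{align*}
R=m_T\le\frac{6\Delta}{32\rho_T}+C_0=\frac34R+C_0 .
\end{align*}
This fails for large $T$, because $R\to\infty$.
\end{proof}

\end{document}
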